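\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Mismatched Guesswork over Binary-Input Channels:\\
The Exact Exponent for Moments of Order at Least One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A secret is encoded and sent through $n$ uses of a discrete memoryless channel,
and a guesser ranks the candidates using an incorrect model of that channel. We
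determine the least possible $\rho$-th moment of the number of guesses, over all
encoders and all prior weights for the guesser, up to a factor polynomial in
$n$. The result holds for every binary-input channel, every memoryless decoding
metric which is positive where the channel is, every distribution of the secret,
and every $\rho\geq1$. It gives a single-letter formula for the mismatched
cutoff rate and shows that constant-composition random coding attains it,
although the corresponding statement for mismatch capacity is known to be false.
Both restrictions are necessary. The formula fails for some binary-input channel
and metric whenever $0<\rho<1$, and for some ternary-input channel and metric
whenever $\rho>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a secret $U$ with distribution $p$ on $\{1,\dots,M\}$. With no further
information, the best one can do is to try its values from most to least likely,
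which takes $G_p(U)$ guesses. Now let a codeword for $U$ be sent through $n$
uses of a discrete memoryless channel $W$. The guesser sees the output, but
computes likelihoods from a model $q$ in place of $W$. Let $G$ be the number of
guesses which this mismatched ranking requires.

We ask how small $\norm{G}_\rho=\E[G^\rho]^{1/\rho}$ can be made by the choice of
the code and of the guesser's prior weights. Random coding gives an upper bound.
The difficulty is the converse, because a structured code can be designed around
the errors in $q$. For binary inputs, $\rho\geq1$, and any $q$ which is positive
where $W$ is, we prove that
\begin{equation*}
 c\,n^{-3/2}e^{-nR_\rho}\norm{G_p}_\rho
 \;\leq\;\inf\norm{G}_\rho\;\leq\;
 C\bigl(1+n^{3/2}e^{-nR_\rho}\norm{G_p}_\rho\bigr).
\end{equation*}
Here $R_\rho$ is the single-letter random coding rate of
Definition~\ref{def:rate}, and the positive constants $c$ and $C$ do not depend
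on $n$, $M$, or $p$.

Our contributions are (1) this coding theorem, whose new part is the lower bound,
(2) a version which is tight to a constant factor for uniform secrets when the
channel and metric are symmetric and nondegenerate, and (3) counterexamples
showing that the formula holds for all channels and metrics only if the input is
binary and $\rho\geq1$.

\subsection{Related Work}

Guesswork was introduced by Massey \cite{Mas94}. For a guesser who knows the
channel, Arikan \cite{Ari96} proved that the $\rho$-th moment can be kept bounded
only up to the cutoff rate $E_0(\rho)/\rho$, where $E_0$ is Gallager's function.
Arikan and Merhav \cite{AM98} found the exponent for joint source-channel coding.
These converses hold for all guessing functions, so they cannot detect a loss
due to mismatch.

Mismatch without coding was studied by Sundaresan \cite{Sun07} and by Salamatian
et al.\ \cite{SLBM19}. Mariona, Esfahanizadeh, D'Oliveira, and M\'edard
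\cite{MEDM23} expressed its expected cost as a weighted Kendall tau divergence,
which is a sum over misordered pairs, and asked for a treatment of higher
moments. That viewpoint is our starting point. For binary codes we bound the sum
over pairs by a positive semidefinite form. We then bound each higher moment by a
first moment under a different channel, with no loss in the exponent.

With coding, tight converses under mismatch are scarce; see \cite{SGSM20} for a
survey and \cite{KG21} for a single-letter upper bound on mismatch capacity.
Balakirsky \cite{Bal95} reported that constant-composition random coding attains
the mismatch capacity of binary-input channels. Scarlett et al.\ \cite{SSMG15}
disproved this (see also \cite{Sca26}). Our results show that the analogous claim
for guesswork is true exactly for the moments of order at least one.

On the achievability side, the generalized cutoff rate is a long-standing figure
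of merit for mismatched receivers \cite{KS93}, \cite[Sec.~9]{SGSM20}. Random
coding exponents under mismatch are analyzed in \cite{SMG14}, and those of
noise-guessing decoders in \cite{MCY26}. For the particular metric which only
records whether a transition is possible, the problem is that of listsize
capacity, and its binary-input case is solved \cite{Tel97,BL14}. We know of no
earlier tight converse for general metrics.

Section~\ref{sec:prelims} sets up the problem. Section~\ref{sec:pairs} bounds
the sum over pairs, and Section~\ref{sec:main} uses this bound to prove the
coding theorem. Section~\ref{sec:sharp} gives the counterexamples, and
Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelims}

Logarithms are natural, $h$ is the binary entropy function, $\dH$ is the Hamming
distance, and $[M]=\{1,\dots,M\}$. A guessing function is a permutation of $[M]$.
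It is optimal for a vector of weights if it lists $[M]$ in order of nonincreasing
weight. We label the secrets so that $p_1\geq\dots\geq p_M$, and so
$\norm{G_p}_\rho^\rho=\sum_u p_uu^\rho$. Unless stated otherwise, $c$ and $C$
are positive constants which depend only on $(W,q,\rho)$ and may change from line
to line.

\begin{definition}
A \emph{mismatched channel} $(W,q)$ consists of a transition law $W(y|x)$ between
finite alphabets $\X$ and $\Y$, and a metric $q:\X\times\Y\to[0,\infty)$ such
that $q(x,y)>0$ whenever $W(y|x)>0$. The channel is memoryless, and
$q(\x,\y)=\prod_iq(x_i,y_i)$ for words of length $n$.
\end{definition}

\begin{definition}
A \emph{scheme} consists of an encoder $f:[M]\to\X^n$, prior weights
$\pi:[M]\to(0,\infty)$, and a guessing function $G_\pi$ which is optimal for
$\pi$. Given the output $\y$, the guesser tries the secrets in decreasing order
of $\pi(u)q(f(u),\y)$ and breaks ties by $G_\pi$. We write $G(u|\y)$ for the
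position of $u$ in this order, and $G=G(U|\bY)$, where $\bY$ is the output for
the input $f(U)$.
\end{definition}

The encoder need not be injective, and $\pi$ need not be related to $p$. Constant
weights give the usual ranking by metric. Ties are resolved in the most favorable
way in \cite{MEDM23}, but here the rule must be fixed before $\y$ is seen.
Otherwise a constant metric would permit matched guessing.

\begin{definition}
For $\rho>0$, let $\Gamma_\rho(n,p)$ be the infimum of $\norm{G}_\rho$ over all
schemes of length $n$. The \emph{mismatched cutoff rate} $R^*_\rho$ is the
supremum of the rates $R\geq0$ for which $\Gamma_\rho(n,p)$ remains bounded in
$n$ when $p$ is uniform on $\lceil e^{nR}\rceil$ secrets.
\end{definition}

We write $\E_x$ for expectation under $W(\cdot|x)$. A function of $y$ with
subscript $x$ is defined on the support of $W(\cdot|x)$, and its norms are taken
under that law.

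\begin{definition}\label{def:rate}
For $s>0$ and $a:\X\to\mathbb{R}$, let
$g_x(y)=\sum_{x'}e^{a(x')-a(x)}\bigl(q(x',y)/q(x,y)\bigr)^s$. The \emph{random
coding rate} of order $\rho>0$ is
\begin{equation*}
 R_\rho=\log\,\sup_{s,a}\,\sum_{x\in\X}\frac{1}{\norm{g_x}_\rho}.
\end{equation*}
\end{definition}

The identity $\log\sum_x\alpha_x=\max_P\{H(P)+\sum_xP(x)\log\alpha_x\}$ shows
that $\rho R_\rho$ is the constant-composition function $E_0^{\mathrm{cc}}$ of
\cite{SMG14}, optimized over the input distribution $P$. Since $g_x\geq1$, and
since we may take $a=0$ and $s\downarrow0$, we have $0\leq R_\rho\leq\log|\X|$.

For $\X=\{0,1\}$, put $\xi_x(y)=q(1-x,y)/q(x,y)$ and $b=a(1)-a(0)$. Then
$g_0=1+e^b\xi_0^s$ and $g_1=1+e^{-b}\xi_1^s$, and the same identity gives
\begin{equation}\label{eq:F}
 R_\rho=\sup_{0\leq\omega\leq1}\{h(\omega)-\log F(\omega)\},\qquad
 F(\omega)=\inf_{s,b}\,\norm{g_0}_\rho^{1-\omega}\norm{g_1}_\rho^{\omega}\in[1,2].
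\end{equation}

Our random coding arguments use one standard estimate. If $N$ is a sum of
independent indicators and $\E[N]=\mu$, then for every $\rho>0$,
\begin{equation}\label{eq:moment}
 \E[(1+N)^\rho]\leq C(1+\mu^\rho).
\end{equation}
Indeed, the $j$-th factorial moment of $N$ is at most $\mu^j$. This proves
\eqref{eq:moment} for integer orders, and Jensen's inequality gives the rest.

\section{Guesswork and a Sum over Pairs}\label{sec:pairs}

In this section and the next, $\X=\{0,1\}$. Fix a scheme and a set
$S\subseteq[M]$. For $u\in S$, let
\begin{equation*}
 N_S(u,\y)=\#\{u'\in S:\ G_\pi(u')\leq G_\pi(u),\ q(f(u'),\y)\geq q(f(u),\y)\}.
\end{equation*}
Every secret counted here is tried no later than $u$, so
\begin{equation}\label{eq:GN}
 G(u|\y)\geq N_S(u,\y).
\end{equation}
The mean of $N_S$ is a sum of pairwise probabilities. We will need to estimate
these under channels other than $W$.

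\begin{definition}
A channel $V$ is \emph{$\gamma$-admissible}, where $\gamma>0$, if it has the same
support as $W$ and $V\geq\gamma W$. Its \emph{pair coefficient} $z(V)\in[0,1]$ is
given by
\begin{equation*}
 z(V)^2=\inf_{s>0}A_0(s)A_1(s),\qquad A_x(s)=\sum_yV(y|x)\,\xi_x(y)^s.
\end{equation*}
\end{definition}

If two words have the same Hamming weight, then the positions where they differ
can be grouped into pairs, each with one change from $0$ to $1$ and one from $1$
to $0$. The logarithm of the ratio of their metrics is therefore a sum of i.i.d.\
terms. The next lemma is a uniform form of the Bahadur--Rao lower bound
\cite{BR60} for this sum, and is proved in Appendix~\ref{app:pair}. We use the
convention $z^0=1$.

\begin{lemma}\label{lm:pair}
There is a constant $c=c(W,q,\gamma)>0$ such that, for every $\gamma$-admissible
$V$ and all $\x,\x'\in\{0,1\}^n$ of equal weight,
\begin{equation*}
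 \P_V\bigl[q(\x',\bY)\geq q(\x,\bY)\bigm|\x\text{ is sent}\bigr]
 \geq c\,n^{-1/2}z(V)^{\dH(\x,\x')}.
\end{equation*}
\end{lemma}

The right side is symmetric in the two words. Hence, if the codewords of $S$ have
equal weight and $U$ is uniform on $S$, then whatever the order $G_\pi$,
\begin{equation}\label{eq:pairsum}
 \E_V[N_S(U,\bY)]\geq\frac{c}{2|S|\sqrt n}
 \sum_{u,u'\in S}z(V)^{\dH(f(u),f(u'))}.
\end{equation}
We bound this sum for all codes at once by the tensor product argument of
Lov\'asz \cite{Lov79}, whose connection with the matched cutoff rate is developed
in \cite{Dal13}. Let
\begin{equation*}
 J(z,\omega)=\inf_{t>0}\,(1+tz)^{1-\omega}(1+z/t)^{\omega}.
\end{equation*}

\begin{lemma}\label{lm:gram}
Let $0\leq z\leq1$ and $0<\omega<1$. If $\x_1,\dots,\x_m\in\{0,1\}^n$ all have
weight $\omega n$, then
\begin{equation*}
 \sum_{i,j}z^{\dH(\x_i,\x_j)}\geq m^2e^{-nh(\omega)}J(z,\omega)^n.
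\end{equation*}
\end{lemma}

\begin{proof}
Take unit vectors $v_0,v_1\in\mathbb{R}^2$ with inner product $z$, and let
$v_{\x}=v_{x_1}\otimes\dots\otimes v_{x_n}$. The left side equals
$\norm{\sum_iv_{\x_i}}^2$. For $t>0$, let $D=1+2tz+t^2$, so that
$\psi=(v_0+tv_1)/\sqrt D$ is a unit vector. By continuity we can choose $t$ with
$t(t+z)/D=\omega$, and then $(1+tz)/D=1-\omega$. Both $\langle\psi,v_0\rangle$
and $\langle\psi,v_1\rangle$ are positive, and
\begin{equation*}
 \langle\psi,v_0\rangle^2=\frac{(1+tz)^2}{D}=(1-\omega)(1+tz),\qquad
 \langle\psi,v_1\rangle^2=\frac{(t+z)^2}{D}=\omega(1+z/t).
\end{equation*}
By the Cauchy--Schwarz inequality,
\begin{equation*}
 \Bigl\lVert\sum_iv_{\x_i}\Bigr\rVert^2
 \geq\Bigl\langle\psi^{\otimes n},\sum_iv_{\x_i}\Bigr\rangle^2
 =m^2e^{-nh(\omega)}\bigl[(1+tz)^{1-\omega}(1+z/t)^\omega\bigr]^n.\qedhere
\end{equation*}
\end{proof}

\section{Guesswork and a Change of Channel}\label{sec:main}

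Higher moments are not sums over pairs. However, for $\rho\geq1$ with conjugate
exponent $\rho'\in(1,\infty]$, H\"older's inequality gives
$\norm{G}_\rho\geq\E[\Phi G]$ whenever $\norm{\Phi}_{\rho'}\leq1$. If $\Phi$ is a
positive product over the channel uses, then $\E[\Phi G]$ is a multiple of a
first moment under another memoryless channel. The following lemma shows that
such products are enough to reach the random coding rate.

\begin{lemma}\label{lm:tilt}
Let $\rho\geq1$, $0<\eta\leq1/2$, and $\gamma=\min\{1/2,4^{-(\rho-1)/\eta}\}$.
For every $\omega\in[\eta,1-\eta]$ there are positive functions $\phi_0,\phi_1$
with $\norm{\phi_x}_{\rho'}\leq1$ such that, with $\lambda_x=\E_x[\phi_x]$, the
channel $V(y|x)=\phi_x(y)W(y|x)/\lambda_x$ is $\gamma$-admissible and
\begin{equation*}
 \lambda_0^{1-\omega}\lambda_1^{\omega}\,J(z(V),\omega)\geq F(\omega).
\end{equation*}
\end{lemma}

\begin{proof}
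Let $\mathcal K$ be the set of pairs $\phi=(\phi_0,\phi_1)$ with
$\phi_x\geq\gamma$ and $\norm{\phi_x}_{\rho'}\leq1$. It is nonempty, compact, and
convex. Let
\begin{equation*}
 \Psi(\phi;s,b)=\E_0[\phi_0g_0]^{1-\omega}\,\E_1[\phi_1g_1]^{\omega}.
\end{equation*}
As a function of $\phi$, this is a weighted geometric mean of positive linear
forms, and so it is concave. As a function of $(s,b)$, each expectation is a
positive combination of exponentials of linear forms. Thus $\Psi$ is log-convex,
and hence convex, in $(s,b)$.

We claim that $\max_{\phi\in\mathcal K}\Psi(\phi;s,b)\geq F(\omega)$ for every
$(s,b)$. Let $P=\norm{g_0}_\rho^{1-\omega}\norm{g_1}_\rho^\omega$, which is at
least $F(\omega)$, and let $\phi^*_x=(g_x/\norm{g_x}_\rho)^{\rho-1}$. Then
$\norm{\phi_x^*}_{\rho'}=1$ and $\Psi(\phi^*;s,b)=P$. If $P\leq4$, then
$g_x\geq1$ implies $\norm{g_x}_\rho\leq4^{1/\eta}$ and $\phi_x^*\geq\gamma$, so
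$\phi^*\in\mathcal K$. If $P>4$, then $(\phi^*+1)/2$ lies in $\mathcal K$ and
gives a value of at least $P/2>2\geq F(\omega)$. This proves the claim.

Sion's minimax theorem \cite{Sio58} gives $\max\inf=\inf\max$ for a continuous
function which is concave in a variable ranging over a compact convex set and
convex in a variable ranging over a convex set. Hence one $\phi\in\mathcal K$
satisfies $\Psi(\phi;s,b)\geq F(\omega)$ for all $(s,b)$. Since
$\lambda_x\leq\norm{\phi_x}_{\rho'}\leq1$, the corresponding channel $V$ is
$\gamma$-admissible. In terms of $V$, the inequality reads
\begin{equation}\label{eq:saddle}
 \lambda_0^{1-\omega}\lambda_1^\omega
 \bigl(1+e^bA_0(s)\bigr)^{1-\omega}\bigl(1+e^{-b}A_1(s)\bigr)^\omega
 \geq F(\omega).
\end{equation}
Fix $t>0$ and $z'>z(V)$, and choose $s$ with $A_0(s)A_1(s)<(z')^2$. There is then
a real $b$ with $e^bA_0(s)\leq tz'$ and $e^{-b}A_1(s)\leq z'/t$. Substituting in
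\eqref{eq:saddle}, letting $z'\downarrow z(V)$, and taking the infimum over $t$
completes the proof.
\end{proof}

\begin{lemma}\label{lm:subset}
Let $\rho\geq1$. For any scheme and any set $S$ of $m\geq1$ secrets whose
codewords have equal weight, if $U$ is uniform on $S$, then
$\norm{G}_\rho\geq c\,m\,n^{-1/2}e^{-nR_\rho}$.
\end{lemma}

\begin{proof}
Let the common weight be $\omega n$. Suppose first that $h(\omega)>R_\rho>0$.
Then $\omega\in[\eta,1-\eta]$, where $\eta\in(0,1/2)$ is defined by
$h(\eta)=R_\rho$. Take $\phi$ and $V$ from Lemma~\ref{lm:tilt}, and let
$\Phi=\prod_i\phi_{X_i}(Y_i)$, where $(X_1,\dots,X_n)=f(U)$. The factors are
independent given $U$, so $\norm{\Phi}_{\rho'}\leq1$. Then
\begin{align}
 \norm{G}_\rho&\geq\E[\Phi N_S]
  =\bigl(\lambda_0^{1-\omega}\lambda_1^\omega\bigr)^n\,\E_V[N_S]\label{eq:s1}\\
 &\geq\frac{cm}{\sqrt n}\,e^{-nh(\omega)}
  \bigl(\lambda_0^{1-\omega}\lambda_1^\omega J(z(V),\omega)\bigr)^n\label{eq:s2}\\
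 &\geq\frac{cm}{\sqrt n}\,e^{-nR_\rho},\label{eq:s3}
\end{align}
where \eqref{eq:s1} uses \eqref{eq:GN} and H\"older's inequality, \eqref{eq:s2}
uses \eqref{eq:pairsum} and Lemma~\ref{lm:gram}, and \eqref{eq:s3} uses
Lemma~\ref{lm:tilt} and \eqref{eq:F}. The constant does not depend on $\omega$
because $\gamma$ does not.

In the two remaining cases we use $\norm{G}_\rho\geq\E[N_S]$. If
$h(\omega)\leq R_\rho$, then there are at most $e^{nR_\rho}$ words of weight
$\omega n$. At least $m^2e^{-nR_\rho}$ ordered pairs in $S\times S$ therefore
share a codeword, and $\E[N_S]\geq me^{-nR_\rho}/2$.

Finally, let $R_\rho=0$. Taking $\omega=1/2$ and $b=0$ in \eqref{eq:F} gives
$\norm{1+\xi_0^s}_\rho\norm{1+\xi_1^s}_\rho\geq4$ for all $s>0$. The limit
$s\downarrow0$ shows that $\xi_0$ and $\xi_1$ never vanish. The derivative at
$s=0$ then shows that $\E_0[\log\xi_0]+\E_1[\log\xi_1]\geq0$, so $z(W)=1$ by
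Jensen's inequality. Now \eqref{eq:pairsum} with $V=W$ gives
$\E[N_S]\geq cm/\sqrt n$.
\end{proof}

We can now prove the coding theorem. The upper bound is a standard random coding
argument, with the prior weights chosen so that no factor depending on $M$
appears.

\begin{theorem}\label{th:main}
Let $(W,q)$ be a mismatched channel with binary input, and let $\rho\geq1$. There
are constants $c,C>0$, depending only on $(W,q,\rho)$, such that for all
$n,M\geq1$ and every distribution $p$ on $[M]$,
\begin{equation*}
 c\,n^{-3/2}e^{-nR_\rho}\norm{G_p}_\rho\leq\Gamma_\rho(n,p)
 \leq C\bigl(1+n^{3/2}e^{-nR_\rho}\norm{G_p}_\rho\bigr).
\end{equation*}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix a scheme. Let $e_u$ be the mean of $G(u|\bY)^\rho$ when
$f(u)$ is sent, and let $\theta=cn^{-1/2}e^{-nR_\rho}$ be the factor in
Lemma~\ref{lm:subset}. For $k\in[M]$, split $[k]$ by codeword weight into sets of
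sizes $m_0,\dots,m_n$. By Lemma~\ref{lm:subset} and convexity,
\begin{equation*}
 \sum_{u\leq k}e_u\geq\theta^\rho\sum_{w=0}^nm_w^{1+\rho}
 \geq\frac{\theta^\rho k^{1+\rho}}{(n+1)^\rho}
 \geq\Bigl(\frac{\theta}{n+1}\Bigr)^{\rho}\sum_{u\leq k}u^\rho.
\end{equation*}
Multiply by $p_k-p_{k+1}\geq0$, with $p_{M+1}=0$, and sum over $k$. This gives
$\norm{G}_\rho\geq\theta\norm{G_p}_\rho/(n+1)$.

\emph{Upper bound.} If $R_\rho=0$, then a constant encoder with decreasing
weights gives $G=G_p(U)$. Otherwise, choose $(\omega,s,b)$, depending on $n$,
such that
\begin{equation*}
 h(\omega)-\log\bigl(\norm{g_0}_\rho^{1-\omega}\norm{g_1}_\rho^\omega\bigr)
 \geq\Bigl(1-\frac1{2n}\Bigr)R_\rho.
\end{equation*}
Then $h(\omega)\geq R_\rho/2$, so $\omega$ is bounded away from $0$ and $1$. Also
$\norm{g_0}_\rho^{1-\omega}\norm{g_1}_\rho^\omega\leq2$. Since $\Y$ is finite,
$g_0$ and $g_1$ are bounded by a constant $B\geq1$ which does not depend on $n$.

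Draw the codewords independently and uniformly from the words of weight
$w=\lfloor\omega n\rfloor$, and let $\pi(u)=u^{-1/s}$. Condition on $U=u$,
$f(u)=\x$, and $\bY=\y$. For any $\x'$ of weight $w$ the factors $e^{\pm b}$
cancel, and so
\begin{equation*}
 L(\x'):=\Bigl(\frac{q(\x',\y)}{q(\x,\y)}\Bigr)^s
 =\prod_{i:\,x_i'\neq x_i}\bigl(g_{x_i}(y_i)-1\bigr).
\end{equation*}
Thus $L\leq B^n$. Summing the last product over all subsets of the positions
shows that the mean of $L$ over a random codeword is at most
$Q=\binom nw^{-1}\prod_ig_{x_i}(y_i)$.

A secret $u'\neq u$ can precede $u$ only if $L(f(u'))\geq u'/u$. These events are
conditionally independent. Each has probability at most $Qu/u'$ by Markov's
inequality, and is impossible for $u'>uB^n$. Counting the secrets
$u'\leq u2^{-n}$ in full, we find that the expected number of these events is
\begin{equation*}
 \mu\leq u2^{-n}+Qu\sum_{u2^{-n}<u'\leq uB^n}\frac1{u'}
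 \leq u\,(2^{-n}+CnQ).
\end{equation*}
Now remove the conditioning. The variable $Q$ is independent of $U$, and by
Stirling's formula and the choice of $(\omega,s,b)$,
\begin{equation*}
 \norm{Q}_\rho=\binom nw^{-1}\norm{g_0}_\rho^{n-w}\norm{g_1}_\rho^w
 \leq C\sqrt n\,e^{-nR_\rho}.
\end{equation*}
Since $2^{-n}\leq e^{-nR_\rho}$, \eqref{eq:moment} gives the required bound on
$\E[G^\rho]$ on average over encoders, and hence for some encoder.
\end{proof}

For a uniform secret, constant weights suffice in the upper bound, since the same
argument then gives $\mu\leq MQ$.

\begin{corollary}\label{cr:exponent}
Let the input be binary and let $\rho\geq1$. If $p^{(n)}$ is any sequence of
distributions with $\frac1n\log\norm{G_{p^{(n)}}}_\rho\to R$, then
\begin{equation*}
 \lim_{n\to\infty}\frac1n\log\Gamma_\rho(n,p^{(n)})=\max\{R-R_\rho,0\}.
\end{equation*}
Moreover, $R_\rho^*=R_\rho$, and in particular $R_1^*=\log\frac{2}{1+z(W)}$.
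\end{corollary}

\begin{proof}
The limit follows from Theorem~\ref{th:main} and $G\geq1$. For uniform $p$ we
have $M/2\leq\norm{G_p}_\rho\leq M$, so the theorem also gives
$R_\rho^*=R_\rho$. For $\rho=1$, take $V=W$ and put $r^2=A_0(s)A_1(s)$ with
$r\geq0$, and $\sigma=e^bA_0(s)+e^{-b}A_1(s)$. The sum in
Definition~\ref{def:rate} equals $1+(1-r^2)/(1+\sigma+r^2)$, and
$\inf_b\sigma=2r$. Its supremum over $b$ is therefore $2/(1+r)$ if $r\leq1$, and
is at most $1$ otherwise. It remains to minimize $r$ over $s$.
\end{proof}

For a secret made of $n$ i.i.d.\ letters, $R$ is the R\'enyi entropy of order
$1/(1+\rho)$ of one letter \cite{Ari96}. Thus, for binary inputs and $\rho\geq1$,
Corollary~\ref{cr:exponent} extends the lossless case of \cite{AM98} to
mismatched metrics.

Under symmetry there is no need to split the code by weight, and we obtain the
exact polynomial factor. The proof is in Appendix~\ref{app:sym}.

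\begin{theorem}\label{th:sym}
Let the input be binary, let $q>0$, and let $\rho\geq1$. Suppose that $\xi_0$
under $W(\cdot|0)$ and $\xi_1$ under $W(\cdot|1)$ are both distributed as a
variable $\xi$ with $\E[\log\xi]<0$ and $\P[\xi>1]>0$. Then for all $n,M\geq1$
and $p$ uniform on $[M]$,
\begin{equation*}
 c\Bigl(1+\frac{Me^{-nR_\rho}}{\sqrt n}\Bigr)\leq\Gamma_\rho(n,p)
 \leq C\Bigl(1+\frac{Me^{-nR_\rho}}{\sqrt n}\Bigr).
\end{equation*}
\end{theorem}

\section{Guesswork and a Parity Check}\label{sec:sharp}

The converse used $\rho\geq1$ in H\"older's inequality, and it used binary inputs
to make the pairwise probabilities depend on distance alone. We now show that
neither assumption can be dropped. Improving on random coding by coding over
blocks of letters is a known device in mismatched decoding \cite{CN95,SSMG15}.
Our blocks satisfy one long parity check, which makes the gain computable by
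hand.

\begin{definition}
Let $\xi\geq0$ be a random variable with finitely many values, and let
$K\in\{2,3\}$. The \emph{cyclic channel} has input $x\in\mathbb{Z}_K$ and output
$(x,\xi)$, with $\xi$ drawn independently of $x$. Its metric $q(x',(x,\xi))$
equals $1$ if $x'=x$, equals $\xi$ if $x'=x+1$, and equals $0$ otherwise.
\end{definition}

We first compute $R_\rho$ when the metric is rarely misleading.

\begin{lemma}\label{lm:cyclic}
For every $\rho>0$ there is a $\delta>0$, depending only on $\rho$, with the
following property. If a cyclic channel satisfies
$\sup_sK/\norm{1+\xi^s}_\rho>K-\delta$, then
$e^{R_\rho}=\sup_sK/\norm{1+\xi^s}_\rho$.
\end{lemma}

\begin{proof}
Fix $s$. For real $b$, let $g=1+e^b\xi^s$ and $\kappa(b)=1/\norm{g}_\rho$. The
function $\kappa$ is nonincreasing and at most $1$. The sum in
Definition~\ref{def:rate} is $\sum_x\kappa(b_x)$, where the numbers
$b_x=a(x+1)-a(x)$ sum to zero.

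Let $v=1-1/g$ and $\tau=\min\{1,\rho\}$, and let $\Et$ denote expectation with
the law of $\xi$ reweighted in proportion to $g^\rho$. Using $\partial_bg=gv$ and
$\partial_bv=v(1-v)$, we find
\begin{equation*}
 \frac{\kappa''}{\kappa}=(1+\rho)\Et[v]^2-\Et[\rho v^2+v(1-v)]
 \leq\Et[v]\bigl((1+\rho)\Et[v]-\tau\bigr).
\end{equation*}
Since $g\geq1$, we have $\tau v\leq1-g^{-\rho}$, and so
$\tau\Et[v]\leq1-\kappa^\rho$. Define $\delta\in(0,1)$ by
$(1+\rho)\bigl(1-(1-\delta)^\rho\bigr)=\tau^2$. Then $\kappa$ is concave on the
interval where $\kappa\geq1-\delta$.

If $\sum_x\kappa(b_x)>K-\delta$, then every $b_x$ lies in that interval, and
Jensen's inequality gives $\sum_x\kappa(b_x)\leq K\kappa(0)$. The sum is thus
always at most $\max\{K-\delta,K\kappa(0)\}$, and $a=0$ gives $K\kappa(0)$. Taking
the supremum over $s$ proves the lemma.
\end{proof}

From now on, for a given $s$, let $\xi_1,\xi_2,\dots$ be independent copies of
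$\xi$, and let $\Et$ reweight each copy in proportion to $(1+\xi^s)^\rho$. With
$\zeta=e^{2\pi\mathrm{i}/K}$, define
\begin{equation*}
 t_i=\frac{1+\zeta\xi_i^s}{1+\xi_i^s},\qquad
 T_m=(K-1)\operatorname{Re}\prod_{i=1}^mt_i,\qquad
 \mu_1=\Et[t_1],\qquad\mu_2=\Et\bigl[|t_1|^2\bigr].
\end{equation*}

\begin{lemma}\label{lm:parity}
For a cyclic channel, any $s>0$, and any $m\geq2$, we have $1+T_m>0$ and
\begin{equation*}
 R_\rho^*\geq\log\frac{K}{\norm{1+\xi^s}_\rho}
 -\frac1{m\rho}\log\Et[(1+T_m)^\rho].
\end{equation*}
\end{lemma}

\begin{proof}
Call the right side $R'$. Form each codeword from $\lfloor n/m\rfloor$
independent blocks, each uniform on the $K^{m-1}$ words of $\mathbb{Z}_K^m$ whose
letters sum to zero, and pad with zeros. Use constant prior weights.

Fix a transmitted block and its output. A competing block has positive metric
only if it is obtained by adding $1$ on a set $D$ of positions, and the parity
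check requires that $K$ divide $|D|$. The mean of the $s$-th power of the ratio
of metrics, over the competing block, is therefore
\begin{equation*}
 K^{1-m}\sum_{D:\,K\mid|D|}\ \prod_{i\in D}\xi_i^s
 =K^{-m}\sum_{j=0}^{K-1}\prod_{i=1}^m(1+\zeta^j\xi_i^s)
 =K^{-m}(1+T_m)\prod_{i=1}^m(1+\xi_i^s).
\end{equation*}
This quantity is positive, and its $\rho$-th moment is $e^{-m\rho R'}$. By
Markov's inequality, a competing codeword ties or beats the transmitted one with
conditional probability at most the product of these quantities over the blocks.
By \eqref{eq:moment}, some encoder has
$\E[G^\rho]\leq C(1+M^\rho e^{-m\rho R'\lfloor n/m\rfloor})$. This is bounded for
$M=\lceil e^{nR}\rceil$ whenever $0\leq R\leq R'$.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $K\geq2$ and $\rho>0$. The equality $R_\rho^*=R_\rho$ holds for every
mismatched channel with $K$ inputs if and only if $K=2$ and $\rho\geq1$. In every
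other case, some mismatched channel with $K$ inputs has $R^*_\rho>R_\rho$.
\end{theorem}

\begin{proof}
Sufficiency is Corollary~\ref{cr:exponent}. For $K\in\{2,3\}$, we give a cyclic
channel to which Lemma~\ref{lm:cyclic} applies, a minimizer $s$ of
$\norm{1+\xi^s}_\rho$, and an $m$ with $\Et[(1+T_m)^\rho]<1$.
Lemma~\ref{lm:parity} then yields $R_\rho^*>R_\rho$.

\emph{The case $K=2$, $\rho<1$.} Let $\xi=2$ with probability $\epsilon$, and
$\xi=1/4$ otherwise. As $\epsilon\to0$, $\inf_s\norm{1+\xi^s}_\rho\to1$. Fix
$\epsilon>0$ small enough that this infimum is less than $2$ and
Lemma~\ref{lm:cyclic} applies. The norm tends to $2$ as $s\to0$ and to infinity
as $s\to\infty$, so it has a minimizer $s>0$. With $v=\xi^s/(1+\xi^s)$, the
vanishing of the derivative at $s$ says that $\Et[v\log\xi]=0$. Hence, for some
$\alpha>0$,
\begin{equation*}
 \Et[v;\ \xi=1/4]=\alpha,\qquad\Et[v;\ \xi=2]=2\alpha.
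\end{equation*}
Here $t_1$ is distributed as $t=1-2v=-\tanh(\frac s2\log\xi)$. With
$\sigma=s\log2$,
\begin{equation*}
 \mu_2-\mu_1=-2\,\Et[vt]=2\alpha\bigl(2\tanh(\sigma/2)-\tanh\sigma\bigr)>0,
\end{equation*}
by strict concavity of $\tanh$ on $[0,\infty)$. Since $0<\rho<1$, there is a
$c>0$ with $(1+T)^\rho\leq1+\rho T-cT^2$ for $|T|\leq1$. Therefore
\begin{equation*}
 \Et[(1+T_m)^\rho]\leq1+\rho\mu_1^m-c\mu_2^m.
\end{equation*}
As $\mu_2>\max\{\mu_1,0\}$, this is less than $1$ for all large odd $m$.

\emph{The case $K=3$, $\rho>0$.} Let $\xi=1$ with probability $\epsilon$, and
$\xi=0$ otherwise. Every $s$ is a minimizer, and Lemma~\ref{lm:cyclic} applies
for small $\epsilon>0$. The variable $t_1$ takes the values $1$ and
$\frac12e^{\mathrm{i}\pi/3}$, both of which satisfy
$\operatorname{Re}t_1=|t_1|^2$. Hence $\operatorname{Re}\mu_1=\mu_2$, and the
argument $\vartheta$ of $\mu_1$ lies in $(0,\pi/3)$. In particular,
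$|\mu_1|>\mu_2$. For $-1\leq T\leq2$ we have $(1+T)^\rho\leq1+\rho T+CT^2$, so
\begin{equation*}
 \Et[(1+T_m)^\rho]\leq1+2\rho|\mu_1|^m\cos(m\vartheta)+4C\mu_2^m.
\end{equation*}
Infinitely many $m$ satisfy $\cos(m\vartheta)\leq-1/2$, and for large such $m$
the right side is less than $1$.

\emph{The case $K>3$.} Add copies of one input letter to the ternary example,
with the same rows of $W$ and $q$. This cannot decrease $R_\rho^*$. It leaves
$R_\rho$ unchanged, because the sum in Definition~\ref{def:rate} depends on the
copies only through the total of their values of $e^{a(x)}$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

For binary inputs and $\rho\geq1$, each use of a mismatched channel divides the
optimal $\rho$-th moment of guesswork by $e^{\rho R_\rho}$, up to an overall
polynomial factor, until that moment becomes bounded. No structure in the code
can improve this exponent. For smaller orders or larger input alphabets, there
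are channels on which one parity check per block already improves it.

The value of $R_\rho^*$ for binary inputs and $\rho<1$ remains open, as does the
exact power of $n$ outside the setting of Theorem~\ref{th:sym}. For larger input
alphabets, one would like to characterize the channels and metrics for which
$R_\rho^*=R_\rho$.

\appendices

\section{Proof of Lemma~\ref{lm:pair}}\label{app:pair}

Let $\dH(\x,\x')=2d$ and $z=z(V)$. The case $d=0$ is trivial. Otherwise, the
probability in question is $\P[S_d\geq0]$, where $S_d$ is a sum of $d$
independent copies of $Z=\log\bigl(\xi_0(Y)\xi_1(Y')\bigr)$, with
$Y\sim V(\cdot|0)$ and $Y'\sim V(\cdot|1)$ independent. The values of $Z$ form a
finite subset of $[-\infty,\infty)$ which does not depend on $V$. Each has
probability at least $\beta=(\gamma W_{\min})^2$, where $W_{\min}$ is the least
positive entry of $W$. With $\Lambda(s)=\E[e^{sZ};Z>-\infty]$, we have
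$z^2=\inf_{s\geq0}\Lambda(s)\leq1$.

If $Z$ has no positive value, then $z^2=\P[Z=0]$. If it has no finite negative
value, then $z^2=\P[Z>-\infty]$. In both cases $\P[S_d\geq0]=z^{2d}$.

Suppose then that $Z$ has finite values of both signs. The infimum is attained at
some $s\geq0$, and $\beta e^{s\max Z}\leq\Lambda(s)\leq1$ bounds $s$ uniformly in
$V$. Let $\Pt$ be the law on the finite values of $Z$ with density $e^{sZ}/z^2$.
Then
\begin{equation}\label{eq:change}
 \P[S_d\geq0]=z^{2d}\,\Et[e^{-sS_d};\ S_d\geq0].
\end{equation}
The mean $\Et[Z]$ is zero if $s>0$ and nonnegative if $s=0$. Under $\Pt$, every
finite value has probability bounded below uniformly in $V$. Hence the variance
$\sigma^2$ is bounded above and away from zero, and the third absolute central
moment $\nu$ is bounded, all uniformly in $V$.

By the Berry--Esseen theorem, the distribution function of
$(S_d-d\,\Et[Z])/(\sigma\sqrt d)$ under $\Pt$ is within $\nu/(\sigma^3\sqrt d)$
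of the standard normal one. We can therefore choose a large $\ell$, and then
$d_0$, both independent of $V$, such that for $d\geq d_0$,
\begin{equation*}
 \Pt[0\leq S_d\leq\ell]\geq d^{-1/2}\quad\text{if }s>0,\qquad
 \Pt[S_d\geq0]\geq1/4\quad\text{if }s=0.
\end{equation*}
Since $s$ is bounded and $d\leq n$, \eqref{eq:change} proves the lemma for
$d\geq d_0$. For $d<d_0$, the event that all summands are positive gives
$\P[S_d\geq0]\geq\beta^{d_0}\geq\beta^{d_0}z^{2d}$. \qed

\section{Proof of Theorem~\ref{th:sym}}\label{app:sym}

The function $s\mapsto\norm{1+\xi^s}_\rho$ has negative derivative at $0$ and
tends to infinity, so it has a minimizer $s>0$. Let $g=1+\xi^s$ and
$r=\log(2/\norm{g}_\rho)$. We prove both bounds with $r$ in place of $R_\rho$.
Comparing them with Theorem~\ref{th:main} for $M=3^n$ then shows that
$r=R_\rho$.

\emph{Lower bound.} Let $\phi=(g/\norm{g}_\rho)^{\rho-1}$ and $\lambda=\E[\phi]$.
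Let $V$ be obtained by reweighting each row of $W$ by $\phi/\lambda$, and let
$z=\E_V[\xi^s]$. Then $\lambda(1+z)=\E[\phi g]=\norm{g}_\rho$. The choice of $s$
gives $\E_V[\xi^s\log\xi]=0$. By convexity $s$ also minimizes $\E_V[\xi^s]$ for
this fixed $V$, and so $z\leq1$.

For any two words, whatever their weights, the logarithm of the ratio of metrics
is a sum of $\dH$ independent copies of $\log\xi$. The argument of
Appendix~\ref{app:pair}, with $Z=\log\xi$, bounds the pairwise probability under
$V$ below by $cn^{-1/2}z^{\dH}$. In the proof of Lemma~\ref{lm:gram}, the choice
$t=1$ gives $\langle\psi,v_x\rangle^2=(1+z)/2$ for both letters, so equal weights
are not needed there either. With $S=[M]$, the steps in \eqref{eq:s1} and
\eqref{eq:s2} now give
\begin{equation*}
 \norm{G}_\rho\geq\lambda^n\,\E_V[N_S]
 \geq\frac{cM}{\sqrt n}\Bigl(\frac{\lambda(1+z)}2\Bigr)^n
 =\frac{cMe^{-nr}}{\sqrt n}.
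\end{equation*}
Together with $G\geq1$, this is the lower bound.

\emph{Upper bound.} We refine Markov's inequality by a tilting argument of the
kind used for random coding prefactors (see, e.g., \cite{SMG13}). Draw the
codewords independently and uniformly from $\{0,1\}^n$, and use constant prior
weights. Condition on the transmitted word and the output. Let $\xi^{(i)}$ be the
value of $\xi$ in position $i$, and let $g^{(i)}=1+(\xi^{(i)})^s$. A competing
codeword ties or beats the transmitted one with probability
\begin{equation*}
 \alpha=2^{-n}\,\#\Bigl\{D\subseteq[n]:\prod_{i\in D}\xi^{(i)}\geq1\Bigr\}
 =2^{-n}\Bigl(\prod_ig^{(i)}\Bigr)\,\E[e^{-s\Sigma};\ \Sigma\geq0],
\end{equation*}
where $\Sigma=\sum_iI_i\log\xi^{(i)}$ and the $I_i$ are independent indicators
with means $1-1/g^{(i)}$.

Fix a value $\xi^*>1$ of $\xi$, and let $k$ be the number of positions with
$\xi^{(i)}=\xi^*$. Given the indicators in the other positions, $\Sigma$ is a
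constant plus $\log\xi^*$ times a binomial variable with $k$ trials and a fixed
success probability in $(0,1)$. The atoms of this variable are at most
$C(1+k)^{-1/2}$. Summing a geometric series gives
$\E[e^{-s\Sigma};\Sigma\geq0]\leq C(1+k)^{-1/2}$.

Now average over the output, and let $\Et$ reweight each position in proportion
to $(g^{(i)})^\rho$. Under $\Et$, the count $k$ is binomial with $n$ trials and a
fixed positive success probability, so it falls below half of its mean with
exponentially small probability. Hence
\begin{equation*}
 \E[\alpha^\rho]\leq Ce^{-n\rho r}\,\Et\bigl[(1+k)^{-\rho/2}\bigr]
 \leq Cn^{-\rho/2}e^{-n\rho r}.
\end{equation*}
Applying \eqref{eq:moment} with $\mu\leq M\alpha$ completes the proof. \qed

\end{document}
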